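# A Sharp Threshold for Identifying Causal Direction and Feedback under Infinitely Many Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear non-Gaussian models can separate causation, feedback and confounding, but the standard theory requires finitely many latent variables. We study countably many independent ones. Let $I(r)$ be the integral of $-\log|\varphi|$ over the ball of radius $r$, where $\varphi$ is the observed characteristic function. If $\int_1^\infty r^{-2}\log^+I(r)\,dr<\infty$, the observed law determines the mixing directions of all non-Gaussian sources. In faithful models it then determines all ancestral relations, with or without cycles. No moments are needed. Conversely, we construct a single bivariate law, with tails below $\exp(-x\log\log x)$, that is generated by every stable pair of causal coefficients. Hence, among faithful two-variable models with tails below $\exp\{-x(\log\log x)^\alpha\}$, the causal structure is identifiable if and only if $\alpha>1$. Under additional growth and separation assumptions, we also give a consistent test.

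## 1 Introduction

Two measured quantities may depend on each other because one drives the other, because they form a feedback loop, or because they share hidden causes. In genetics, economics or psychology there is seldom a reason to believe that the list of hidden causes ends. It is therefore important to know whether these explanations can be told apart when it does not.

Non-Gaussianity identifies linear acyclic models (Shimizu et al., 2006), and linear cyclic models up to equivalence (Lacerda et al., 2008). Extensions to latent variables (Hoyer et al., 2008; Salehkaleybar et al., 2020) rest on the uniqueness of the mixing directions in a finite mixture of independent sources (Kagan et al., 1973; Eriksson & Koivunen, 2004; Forré, 2026). So does the characterization of equivalence under cycles and latent variables by Dai et al. (2026). Cumulant methods (Chen et al., 2024, 2025; Schkoda et al., 2024; Cai & Hara, 2026) also take the number of confounders to be finite. Tramontano et al. (2024) allow general confounding, but their model does not identify the coefficient between two confounded variables observed on their own.

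Our starting point is the manuscript of Anonymous (n.d.). It separates no edge, $X\to Y$, $Y\to X$ and a cycle through the ranks of cumulant matrices. With $l$ confounders it uses cumulants of order at least $2l+2$, so it gives no criterion when $l=\infty$. The closest classical results for infinitely many sources extend the Darmois–Skitovich theorem under bounds on ratios of coefficients (Ramachandran, 1967; Ibragimov, 2013). They concern two independent linear forms, and do not compare two infinite representations of a dependent vector.

We show that the finite theory survives at $l=\infty$ up to a threshold, and that it can fail completely at that threshold.

1. **Identifiability.** An integral condition on the observed characteristic function identifies the mixing directions against all competing representations. Under faithfulness it identifies ancestry (Theorems 1 and 2). It covers many laws without moments (Theorem 3).
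2. **A sharp threshold.** One law with all exponential moments is compatible with all stable coefficients, and so with all four structures (Theorem 4). For faithful two-variable models with tails below $\exp\{-x(\log\log x)^\alpha\}$, this settles every $\alpha$, including the critical value $1$ (Theorem 5).
3. **A test.** Under a polynomial growth bound, and when the confounder directions stay away from the coordinate axes, the two-variable structure can be learned consistently (Theorem 6).

## 2 Preliminary

### 2.1 Linear Non-Gaussian Model with Countably Many Latent Variables

The observed vector $V\in\mathbb R^p$, $p\ge2$, satisfies

$$V=BV+\sum_k\Lambda_kL_k+E. \tag{1}$$

Here $B$ has zero diagonal, $\mathrm{Id}-B$ is invertible, and $\Lambda_k\in\mathbb R^p$. The sources $E_1,\dots,E_p,L_1,L_2,\dots$ are independent and non-Gaussian. The sum is finite or converges almost surely. Solving Eq. (1) gives

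$$V=\sum_jA_jS_j, \tag{2}$$

where the $S_j$ are the sources and the $A_j\in\mathbb R^p$ are their mixing columns. The model is **faithful** if the nonzero entries of each $A_j$ are exactly the observed variables reachable from $S_j$ in the graph.

A **representation** of a law is any almost surely convergent series (2) that has this law and has independent scalar sources. Gaussian sources are allowed here, and constants count as Gaussian. Its **direction set** is

$$\mathcal D=\{[A_j]:A_j\ne0,\ S_j\text{ is non-Gaussian}\},$$

where $[A]$ denotes the line spanned by $A$.

A **two-variable model** is the case

$$X=bY+\sum_k\lambda_{1k}L_k+E_X,\qquad Y=aX+\sum_k\lambda_{2k}L_k+E_Y, \tag{3}$$

with two standing assumptions. The first is stability, $|ab|<1$. The second is that each confounder faithfully affects both variables: both entries of its column

$$(\alpha_{1k},\alpha_{2k})=(1-ab)^{-1}(\lambda_{1k}+b\lambda_{2k},\ \lambda_{2k}+a\lambda_{1k})$$

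are nonzero. The directions of $E_X$ and $E_Y$ are $[1:a]$ and $[b:1]$. The **causal structure** records which of $a,b$ are zero.

### 2.2 Log-Modulus of the Characteristic Function

For a law on $\mathbb R^p$, $p\ge1$, with characteristic function $\varphi$, put

$$U(x)=-\log|\varphi(x)|\in[0,\infty],\qquad I(r)=\int_{\|x\|\le r}U(x)\,dx .$$

**Definition 1.** The law is **regular** if

$$\int_1^\infty\frac{\log^+I(r)}{r^2}\,dr<\infty. \tag{4}$$

Regularity allows $\varphi$ to have zeros. It also allows decay as fast as $\exp(-e^{\|x\|^{0.99}})$.

We use two classical theorems; see also Linnik & Ostrovskii (1977).

- **Cramér (1936).** If a sum of two independent real random variables is Gaussian, both are Gaussian.
- **Ostrovskii (1963).** Let $F$ be entire with $\log^+\max_{|z|=r}|F(z)|=o(r)$. If $e^{F(t)}$, $t\in\mathbb R$, is a characteristic function, then its law is Gaussian.

We also need a kernel of the type constructed by Ingham (1934). Write $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$.

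**Lemma 1.** *Let $\Omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\Omega(r)r^{-2}dr<\infty$. There is an even entire function $\chi$, real on $\mathbb R$, such that $\hat\chi=1$ on $(-1,1)$, $\hat\chi=0$ outside $[-2,2]$, and for every $N\ge1$,*

$$|\chi(t+iy)|\le C_N\exp\{2|y|-N\Omega(N|t|)\}\qquad(t,y\in\mathbb R). \tag{5}$$

For a regular law we take $\Omega(r)=\sqrt r+\log(1+I(2r+2))$. We write $\chi_R(t)=R\chi(Rt)$.

## 3 Intuition

This section is informal. By independence, $U$ is a sum of nonnegative functions $u_j(\langle v_j,x\rangle)$, where $v_j$ is a unit vector along $A_j$. The Fourier transform of the $j$th term lives on the line $[v_j]$.

To look for a source along $v$, we integrate $U$ against a probe whose Fourier transform is supported in a thin tube around $[v]$, away from the origin. As the tube narrows, every other source drops out. Nonnegativity lets us pass to the limit through infinitely many terms. The probe must decay fast enough to integrate $U$, and Eq. (4) guarantees that such probes exist.

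The opposite mechanism comes from polynomials. A polynomial in $\langle v,x\rangle$ is a finite sum of polynomials along other directions, a fact familiar from tomography (Logan & Shepp, 1975). We expand the log-characteristic function of a noise term in a series of polynomials, and hand each polynomial to a new group of confounders. The noise term then disappears from its own direction.

The difficulty is that the altered confounders must still have probability distributions, with a convergent and light-tailed sum. We achieve this with polynomials that grow like $\exp(Cr/\log r)$. This growth is just beyond what Eq. (4) permits. The same integral governs Bernstein's weighted approximation problem (Koosis, 1988), which suggested the construction.

## 4 Identifiability and Method

### 4.1 Identifiability

Fix a unit vector $v$, and use orthonormal coordinates with $x_1=\langle v,x\rangle$. For $0<\rho<R$, $s\in\mathbb R$ and $\varepsilon>0$, define

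$$w_\varepsilon(x)=(\chi_R-\chi_\rho)(s-x_1)\prod_{i=2}^p\chi_\varepsilon(x_i). \tag{6}$$

**Theorem 1.** *Assume that a regular law has a representation with direction set $\mathcal D$. Then*

$$\Gamma_v(R,\rho,s)=\lim_{\varepsilon\to0}\int U(x)w_\varepsilon(x)\,dx$$

*exists, and $[v]\in\mathcal D$ if and only if $\Gamma_v$ is not identically zero. In particular, all representations of a regular law have the same direction set.*

The only hypothesis is on the observed law. The directions may be dense, and the sources of a competing representation are unrestricted.

The causal conclusions now follow by the support argument of the finite theory (Salehkaleybar et al., 2020).

**Theorem 2.** *Assume that the law of $V$ is regular.*

*(i) In a faithful model (1), $V_i$ is an ancestor of $V_j$, $j\ne i$, if and only if every direction in $\mathcal D$ with a nonzero $i$th coordinate has a nonzero $j$th coordinate.*

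*(ii) In a two-variable model, $a=0$ if and only if $[1:0]\in\mathcal D$, and $b=0$ if and only if $[0:1]\in\mathcal D$.*

*(iii) Given a two-variable model, a pair $(a',b')$ with $|a'b'|<1$ belongs to a two-variable model with the same law if and only if $\{[1:a'],[b':1]\}$ is contained in $\mathcal D$ and contains every coordinate axis in $\mathcal D$.*

Thus the structure is unique, and the compatible coefficients form a countable set. The next theorem shows how wide the regular class is.

**Theorem 3.** *The law of $V$ in Eq. (2) is regular in each of the following cases.*

*(i) For all large $x$, $P(\|V\|>x)\le e^{-xh(x)}$, where $h$ is positive and nondecreasing and*
$$\int^\infty\frac{dx}{h(x)\,x\log x}<\infty.$$

*(ii) All sources are infinitely divisible.*

*(iii) Up to location and scale, the source laws come from a finite list of nondegenerate regular laws on $\mathbb R$.*

*A law on $\mathbb R$ is regular if it satisfies the tail bound in (i), is infinitely divisible, or is supported on a half-line.*

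One might suspect that regularity is an artifact of the proof, especially when the cumulants exist and determine the law. It is not.

**Theorem 4.** *There is a law on $\mathbb R^2$ with the following properties.*

*(i) $P(\|V\|>x)\le\exp(-x\log\log x)$ for all large $x$.*

*(ii) Its characteristic function is positive, and $\log^+I(r)=O(r/\log r)$.*

*(iii) For **every** $(a,b)$ with $|ab|<1$, it is the law of a two-variable model with coefficients $a,b$. In this model all $\lambda_{1k},\lambda_{2k}$ are nonzero, and all sources have all exponential moments.*

Together these results locate the threshold.

**Theorem 5.** *Let $\alpha\in\mathbb R$. Consider the two-variable models, with countably many confounders, that satisfy*

$$P(\|V\|>x)\le\exp\{-x(\log\log x)^\alpha\}\quad\text{for all large }x.$$

*The observed law determines the causal structure throughout this class if and only if $\alpha>1$. The same equivalence holds for the class defined by $\log^+I(r)=O(r/(\log r)^\alpha)$.*

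### 4.2 Method

Theorem 1 gives a procedure that never estimates the number of confounders. Fix the kernel of Lemma 1 for $\Omega(r)=\sqrt r$. Given $n$ independent observations of $(X,Y)$, let $m=\max(2,\log\log n)$.

1. Compute the empirical characteristic function $\varphi_n$, and set $U_n=-\log\max(|\varphi_n|,n^{-1/4})$.
2. For $v=(1,0)$ and $\varepsilon=m^{-2}$, let $T_n$ be the supremum of $|\int U_nw_\varepsilon|$ over $1/m\le\rho<R\le m$ and $|s|\le m$.
3. Declare $a=0$ if $T_n>1/m$, and $a\neq0$ otherwise.
4. Repeat with $v=(0,1)$ to decide whether $b=0$.

**Theorem 6.** *In a two-variable model, assume that $\int_{\|x\|\le r}U^2$ grows at most polynomially in $r$, and that the ratios $|\alpha_{2k}/\alpha_{1k}|$ are bounded away from $0$ and $\infty$. Then the procedure returns the true causal structure with probability tending to one.*

None of these bounds needs to be known. The tuning is chosen for a short consistency proof, and we make no claim about finite-sample performance.

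## 5 Examples

**Standard noise families.** Exponential, gamma and Gumbel laws, which Anonymous (n.d.) uses in simulations, are infinitely divisible. So are the Laplace, Student and stable laws. With such sources, the structure of a two-variable model stays identifiable under any convergent series of confounders.

**No moments and no separation.** Take Cauchy sources and $\Lambda_k=2^{-k}(\cos k,\sin k)$. Exclude the countably many values of $a$ and of $b$ that make some $\alpha_{ik}$ vanish. No cumulant exists, and the confounder directions accumulate at both axes. Theorem 2 still identifies the structure.

**Independent linear forms.** Suppose that $X=\sum_j c_jS_j$ and $Y=\sum_j d_jS_j$ are independent and have a regular joint law. Comparing with the representation $(1,0)X+(0,1)Y$ shows that $S_j$ is Gaussian whenever $c_jd_j\ne0$. For regular laws, the Darmois–Skitovich theorem therefore needs no bound on $c_j/d_j$ or $d_j/c_j$.

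## 6 Conclusion

With finitely many confounders, non-Gaussianity and faithfulness suffice to identify direction and feedback. With infinitely many, they suffice for regular laws, and they can fail completely just outside that class.

The threshold is exact on the two scales of Theorem 5. We have not settled the finer range in which Eq. (4) fails while $\log^+I(r)=o(r/\log r)$. Efficient estimation also remains to be studied.

## A Proofs

The letter $C$ denotes positive constants that may change from line to line.

### A.1 Proof of Lemma 1

For each integer $N\ge1$, choose $r_N\ge N$ with $\int_{r_N}^\infty N\Omega(Nr)r^{-2}dr\le2^{-N}$. Put

$$\Omega^*(r)=\sqrt r+\sum_NN\Omega(Nr)1\{r\ge r_N\}.$$

This function is nondecreasing, $\int_1^\infty\Omega^*(r)r^{-2}dr<\infty$, and $\Omega^*(r)\ge N\Omega(Nr)-C_N$.

Let $b_m=e2^{-m}$ and $n_m=\lceil\Omega^*(2^{m+1})\rceil$. Then $\sum n_mb_m<\infty$. Choose $m_0$ with $\sum_{m\ge m_0}n_mb_m\le1/2$, and set

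$$\chi(z)=\frac{\sin(3z/2)}{\pi z}\prod_{m\ge m_0}\Big(\frac{\sin b_mz}{b_mz}\Big)^{n_m}.$$

The product is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-1/2,1/2]$. So $\hat\chi$ is the convolution of its law with $1_{[-3/2,3/2]}$, which gives the claims on $\hat\chi$.

We have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$. If $2^m\le|t|\le2^{m+1}$ with $m\ge m_0$, the $m$th factor supplies $e^{-n_m}\le e^{-\Omega^*(|t|)}$. Hence $|\chi(t+iy)|\le Ce^{2|y|-\Omega^*(|t|)}$ for all $t,y$, and Eq. (5) follows. ∎

### A.2 Proof of Theorem 1

**1) Summability.** Discard zero columns. Let $v_j$ be a unit vector along $A_j$, with $v_j=v$ whenever $[A_j]=[v]$. Let $\varphi_j$ be the characteristic function of $\|A_j\|S_j$, and put $u_j=-\log|\varphi_j|$. Each $u_j$ is even and nonnegative, and

$$U(x)=\sum_ju_j(\langle v_j,x\rangle). \tag{7}$$

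For $r\ge1$ and $|t|\le r$, the hyperplane $\langle v_j,x\rangle=t$ cuts the ball of radius $2r$ in a section whose volume is bounded below. Thus $\sum_j\int_{-r}^ru_j\le CI(2r)$. Summing over shells of width one and using the definition of $\Omega$ gives

$$\int U(x)e^{-\Omega(\|x\|)}dx<\infty,\qquad\sum_j\int u_j(t)e^{-\Omega(|t|)}dt<\infty. \tag{8}$$

**2) Isolating one direction.** Fix $R,\rho,s$, and write $g(t)=(\chi_R-\chi_\rho)(s-t)$. By Eq. (5), $|g(t)|\le C_Ne^{-N\Omega(N|t|)}$ for every $N$, and $|w_\varepsilon(x)|\le C_\varepsilon e^{-\Omega(\|x\|)}$. By Eqs. (7) and (8) we may integrate term by term:

$$\int Uw_\varepsilon=\sum_j\int u_j(t)g_{j,\varepsilon}(t)\,dt. \tag{9}$$

Here $g_{j,\varepsilon}(t)$ is the integral of $w_\varepsilon$ over the hyperplane $\langle v_j,x\rangle=t$. Its Fourier transform is

$$\hat g_{j,\varepsilon}(\xi)=\hat g(\xi v_{j1})\prod_{i\ge2}\hat\chi(\xi v_{ji}/\varepsilon).$$

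If $v_j=v$, then $g_{j,\varepsilon}=g$. Since $\hat g$ vanishes on $(-\rho,\rho)$, we have $g_{j,\varepsilon}=0$ unless

$$|v_{ji}|\le(2\varepsilon/\rho)|v_{j1}|\quad\text{for all }i\ge2. \tag{10}$$

So every term with $[v_j]\ne[v]$ vanishes once $\varepsilon$ is small enough, depending on $j$.

We need a bound that is uniform in $j$ and in small $\varepsilon$. Under Eq. (10) we have $|v_{j1}|\ge1/2$ for small $\varepsilon$, and $\beta_i=v_{ji}/\varepsilon$ satisfies $|\beta_i|\le2/\rho$. Substituting $z_i=\varepsilon x_i$ gives

$$g_{j,\varepsilon}(t)=\frac1{|v_{j1}|}\int g\Big(\frac{t-\sum_{i\ge2}\beta_iz_i}{v_{j1}}\Big)\prod_{i\ge2}\chi(z_i)\,dz .$$

Where $|t-\sum\beta_iz_i|\ge|t|/2$, the factor $g$ is at most $Ce^{-\Omega(|t|)}$ in absolute value. Elsewhere some $|z_i|\ge\rho|t|/(4p)$. The integral of $|\chi|$ over that range is at most $Ce^{-\Omega(|t|)}$, by Eq. (5) and $\Omega(r)\ge\sqrt r$. Hence $|g_{j,\varepsilon}(t)|\le Ce^{-\Omega(|t|)}$ uniformly.

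By Eq. (8), dominated convergence applies to Eq. (9). It yields

$$\Gamma_v(R,\rho,s)=\big(u_v*(\chi_R-\chi_\rho)\big)(s),\qquad u_v=\sum_{j:\,v_j=v}u_j. \tag{11}$$

**3) The criterion.** If $[v]\notin\mathcal D$, then $u_v$ is a multiple of $t^2$. All moments of $\chi_R-\chi_\rho$ vanish, because its Fourier transform vanishes near $0$. Hence $\Gamma_v\equiv0$.

Conversely, suppose $\Gamma_v\equiv0$. Then $F=u_v*\chi_\rho$ does not depend on $\rho$. Since $\Omega(|t|)\le\Omega(2|x|)+\Omega(2|x-t|)$, Eqs. (5) and (8) show that $F$ extends to an entire function with

$$|F(x+iy)|\le C_\rho\exp\{2\rho|y|+\Omega(2|x|)\}.$$

Also $\Omega(r)/r\le\int_r^\infty\Omega(t)t^{-2}dt\to0$. As $\rho>0$ is arbitrary, $\log^+\max_{|z|=r}|F(z)|=o(r)$.

Next we show that $F=u_v$ almost everywhere. Fix $T\ge1$ and let $R\to\infty$. Since $\int\chi=1$, the convolution of $\chi_R$ with $u_v1_{[-2T,2T]}$ converges to $u_v1_{[-2T,2T]}$ in $L^1$. For $|s|\le T$, $|t|>2T$ and $R\ge1$, Eq. (5) gives

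$$|\chi_R(s-t)|\le CRe^{-\sqrt R}e^{-\Omega(|t|)}.$$

So the rest of $u_v*\chi_R$ tends to zero uniformly on $[-T,T]$, and $F=u_v$ almost everywhere.

The function $e^{-2u_v}=\prod_{v_j=v}|\varphi_j|^2$ is a limit of characteristic functions. It lies between $|\varphi(tv)|^2$ and $1$, so it is continuous at $0$ and is a characteristic function. The same holds with any factor omitted.

By continuity, $e^{-2u_v}=e^{-2F}$ on $\mathbb R$. Ostrovskii's theorem shows that this law is Gaussian. By Cramér's theorem, every $S_j$ with $v_j=v$ is Gaussian, so $[v]\notin\mathcal D$.

Finally, $\Gamma_v$ depends only on the observed law, and therefore so does $\mathcal D$. ∎

### A.3 Proof of Theorem 2

(i) If $V_i$ is an ancestor of $V_j$, every source that reaches $V_i$ also reaches $V_j$. Faithfulness then gives the condition. Otherwise the column of $E_i$ has a nonzero $i$th entry and a zero $j$th entry.

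(ii) No confounder direction is an axis. The noise directions are $[1:a]$ and $[b:1]$, which gives both equivalences.

(iii) Necessity follows from Theorem 1 and part (ii). For sufficiency, choose a source in direction $[1:a']$ and one in direction $[b':1]$. They are distinct because $a'b'\ne1$. Rescale them to serve as the two noises, and treat all other sources as confounders. Each axis carries at most one source, and any such source has been chosen. So every new confounder has two nonzero mixing coefficients. ∎

### A.4 Proof of Theorem 3

**1) A local estimate.** Let $f$ be holomorphic on the unit disc, with $|f|\le1$ and $M=-\log|f(0)|<\infty$. We claim that

$$\int_{-1/2}^{1/2}-\log|f(t)|\,dt\le CM. \tag{12}$$

Write $f=f_1f_2$, where $f_1$ is the Blaschke product of the zeros in $|z|\le3/4$. Then $|f_2|\le1$, so there are at most $M/\log(4/3)$ such zeros. A zero $\zeta$ contributes at most $\int_{-1/2}^{1/2}\log(2/|t-\zeta|)\,dt\le C$. The function $-\log|f_2|$ is nonnegative and harmonic on $|z|<3/4$, and is at most $M$ at $0$. Harnack's inequality bounds it by $5M$ on $|z|\le1/2$. This proves Eq. (12).

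**2) Case (i).** The integral condition forces $h\to\infty$, so all exponential moments are finite. For $H>0$, let $M=\log\mathbb Ee^{H\|V\|}$. For a unit vector $v$, the function $f(z)=e^{-M}\varphi(zv)$ is bounded by one on $|\operatorname{Im}z|\le H$.

Let $m_j$ be the mean of $-\log|f|$ on $[jH/4,(j+1)H/4]$. Applying Eq. (12) on the disc of radius $H$ about $0$ gives $m_0\le CM$. Applying it about a point of the $j$th interval where $-\log|f|\le m_j$ gives $m_{j+1}\le Cm_j$. Since $U(tv)\le-\log|f(t)|$, polar coordinates give

$$I(r)\le Cr^{p-1}HM\,e^{C(1+r/H)}.$$

We may replace $h(x)$ by $\min(h(x),\log x)$, which preserves both hypotheses. For large $r$, take $x=e^{\sqrt r}$ and $H=h(x)/2$. Integrating the tail bound gives $e^M\le e^{Hx}+1$. Therefore

$$\log^+I(r)\le C\sqrt r+\frac{Cr}{h(e^{\sqrt r})}.$$

Since $dr/r=2\,dx/(x\log x)$, Eq. (4) follows. The argument also applies when $p=1$.

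**3) Case (ii) and half-lines.** In case (ii), $V$ is infinitely divisible. The Lévy–Khintchine formula gives $U(x)\le C(1+\|x\|^2)$, in any dimension.

For a law on a half-line, a translate has a characteristic function that is the boundary value of a nonzero bounded analytic function on a half-plane. Such a function satisfies $\int U(t)(1+t^2)^{-1}dt<\infty$ (Koosis, 1988). In both situations $I$ grows polynomially.

**4) Case (iii).** Write $\|A_j\|S_j=\pm\lambda_jZ_j+\text{const}$, with $\lambda_j\ge0$ and the law of $Z_j$ in the list. Let $\tilde Z_j$ be the difference of two independent copies of $Z_j$. The three-series theorem, applied to each coordinate of the symmetrized series (2), gives

$$\sum_j\mathbb E\min(1,\lambda_j^2\tilde Z_j^2)<\infty.$$

As the list is finite and its laws are nondegenerate, $\bar\lambda=\sup_j\lambda_j$ is finite. With $\varphi_j$ and $u_j$ as in A.2, put $\delta_j=\sup_{|t|\le r}(1-|\varphi_j(t)|^2)$. For $r\ge1$, the last display gives $\sum_j\delta_j\le Cr^2$.

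If $\delta_j\le1/2$, then $u_j\le\delta_j$ on $[-r,r]$. There are at most $Cr^2$ other indices. Let $I_*$ be the sum of the functions $I$ of the listed laws. Their log-moduli are bounded on a common interval $[-t_0,t_0]$. Treating $\lambda_jr\le t_0$ and $\lambda_jr>t_0$ separately gives

$$\int_{-r}^ru_j\le Cr\big(1+I_*(\bar\lambda r)\big).$$

By Eq. (7), $I(r)\le Cr^{p+2}(1+I_*(\bar\lambda r))$, which implies Eq. (4). ∎

### A.5 Proof of Theorem 4

Write $z=t+iy$ and $\omega(r)=r/\log(e+r)$. The construction has stages $k=0,1,\dots$, with

$$q=2^k,\qquad\eta_k=e^{-q^5},\qquad\sigma_k^2=q^{-8},\qquad d_k=256q^7+1.$$

No constant below depends on $k$, or on the parameter $c$ introduced in step 2.

**1) A slowly growing polynomial expansion.** We construct real even polynomials $Q_k$ with $Q_k(0)=0$ and degree at most $d_k-1$, such that for some $C_1\ge1$,

$$\sum_{k\ge0}Q_k(t)=\cos t-1,\qquad|Q_k(z)|\le C_1\eta_k\,e^{|y|+C_1\omega(|z|)}. \tag{13}$$

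For $k\ge1$, put $n=q^6$, $\delta=(\sum_{m=1}^q1/m)^{-1}$ and $\zeta=i\delta z/n$. Note that $\delta\le\min(1,1/\log q)$. Define

$$\Pi(z)=\prod_{m=1}^q(1+\zeta/m)^n,\qquad g(\zeta)=\frac{e^{iz}}{\Pi(z)}=\exp\Big\{n\sum_{m=1}^q\big(\zeta/m-\log(1+\zeta/m)\big)\Big\}.$$

For $|w|\le1/2$ we have $|w-\log(1+w)|\le|w|^2$. Hence $e^{-n/2}\le|g|\le e^{n/2}$ on $|\zeta|\le1/2$. The $\nu$th Taylor coefficient of $g$ is real and at most $e^{n/2}2^\nu$ in absolute value.

Let $g_n$ be the Taylor polynomial of $g$ of degree $n$, and set $P_k(z)=\Pi(z)g_n(\zeta)$. This is a real polynomial in $iz$, of degree at most $2q^7$, with $P_k(0)=1$.

If $|\zeta|\le1/8$, then

$$|P_k(z)-e^{iz}|=|\Pi|\,|g_n-g|\le e^{|y|}e^{n}4^{-n}\le e^{|y|-n/3}\le C\eta_ke^{|y|}.$$

If $|\zeta|>1/8$, then $|z|\ge q^6/8$, and

$$|g_n(\zeta)|\le e^{n/2}(1+2|\zeta|)^n\le e^{6\delta|z|}.$$

Moreover $|1+\zeta/m|\le|1+i\delta t/(nm)|\,(1+\delta|y|/(nm))$. Since $\prod_{m\ge1}(1+s^2/m^2)\le e^{\pi|s|}$, this gives $|\Pi(z)|\le e^{|y|+\pi\delta|t|/2}$. Thus $|P_k(z)|\le e^{|y|+8\delta|z|}$. There are two ranges.

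- If $|z|\le q^{14}$, then $\delta\le14/\log|z|$.
- If $|z|>q^{14}$, we bound each factor of $\Pi$ by $1+|z|$ instead. This gives $\log|P_k(z)|\le Cq^7\log|z|\le C|z|^{1/2}\log|z|$.

In both ranges $|P_k(z)|\le e^{|y|+C\omega(|z|)}$. Also $q^5\le C\omega(|z|)$, because $|z|\ge q^6/8$. Combining all cases,

$$|P_k(z)-e^{iz}|\le C\eta_k\,e^{|y|+C\omega(|z|)}\qquad(z\in\mathbb C).$$

This also holds for $P_0=1$. Taking $Q_k$ to be the even part of $P_{k+1}-P_k$ proves Eq. (13).

**2) A damping factor.** Put $r_m=m\log(m+1)/(12C_1)$ and

$$G(z)=\prod_{m\ge1}(1+z^2/r_m^2).$$

This function is even and entire, and $|G(z)|\le e^{C|z|}$. For large $t$, every $m\le6C_1t/\log t$ has $r_m\le t$ and so contributes a factor of at least $2$. Hence

$$G(t)\ge\exp(3C_1t/\log t). \tag{14}$$

For large $t$ and $|y|\le t/2$,

$$\Big|\frac{G'(z)}{G(z)}\Big|\le3\sum_m\frac t{r_m^2+t^2}\le\frac C{\log t}. \tag{15}$$

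Indeed, the terms with $m\le\sqrt t$ sum to at most $t^{-1/2}$. For the others, use $r_m\ge m\log t/(24C_1)$ and compare with an integral.

Consider the region $\log|t|\ge K_1(1+|y|)$, with $K_1$ large. Integrating Eq. (15) vertically shows that $G(z)=G(t)e^\xi$ there, with $|\xi|\le1/2$. So $\operatorname{Re}G(z)\ge G(t)/2$. In this region Eqs. (13) and (14) also give $|Q_k(z)|\le\eta_kG(t)/4$.

For $c\in[-2,2]$, define

$$\Psi(z)=\Psi_{k,c}(z)=cQ_k(z)-\eta_k(G(z)-1).$$

It is even and entire, is real on both axes, and vanishes at $0$. It satisfies

$$|\Psi(z)|\le C_2\eta_ke^{C_2|z|}\qquad(z\in\mathbb C). \tag{16}$$

In the region above, $\operatorname{Re}\Psi\le1$. Outside it, $|z|\le|y|+e^{K_1(1+|y|)}$.

Put $\Theta(y)=\exp\exp(K(1+y))$, with $K$ large. These facts and Cauchy's estimate give, for $y\ge0$,

$$\operatorname{Re}\Psi(t+iy)\le\Theta(y)\ \ (t\in\mathbb R),\qquad|\Psi(iy)|\le\Theta(y),$$
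$$|\Psi(t+iy)-\Psi(iy)|\le\Theta(y)|t|\ \ (|t|\le1). \tag{17}$$

We also arrange that $y^2/2+C_2y\le\Theta(y)$.

**3) Gaussian smoothing.** For $\tau>0$, let $\kappa_\tau$ be the inverse Fourier transform of $\exp(\Psi(t)-\tau t^2/2)$. It is real and even. We estimate it at a saddle point, a technique standard in the arithmetic of probability laws (Linnik & Ostrovskii, 1977). By Eq. (17), the contour can be shifted to any height $y\ge0$:

$$\kappa_\tau(x)=\frac{e^{-yx+\tau y^2/2}}{2\pi}\int\exp\{\Psi(t+iy)-\tau t^2/2+it(x-\tau y)\}\,dt. \tag{18}$$

In particular $\kappa_\tau$ decays exponentially, and its integral is $1$.

Let $\ell(x)=(\log\log x)/(2K)$ and $W(x)=e^{-x\ell(x)/4}$. Fix a large integer $\tau_0$, depending only on $K$. For $x\ge\tau_0$ we then have $\ell(x)\ge1$ and

$$\Theta(\ell(x))=\exp(e^K\sqrt{\log x})\le\sqrt x/10.$$

We claim that for $\tau\ge\tau_0$,

$$\kappa_\tau(x)\ge\exp\{-x^2/(2\tau)-\sqrt\tau\}\qquad\text{if }0\le x\le\tau\ell(\tau), \tag{19}$$

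$$|\kappa_\tau(x)|\le W(x)\qquad\text{if }x\ge\tau\ell(\tau). \tag{20}$$

For Eq. (19), take $y=x/\tau$, so that $\Theta(y)\le\sqrt\tau/10$. With $Z$ standard normal, Eq. (18) becomes

$$\kappa_\tau(x)=(2\pi\tau)^{-1/2}e^{-x^2/(2\tau)+\Psi(iy)}\,\mathbb Ee^{\Delta},\qquad\Delta=\Psi(Z/\sqrt\tau+iy)-\Psi(iy).$$

Splitting at $|Z|=\sqrt\tau$ and using Eq. (17),

$$|\mathbb Ee^\Delta-1|\le\mathbb E(e^{|Z|/10}-1)+2e^{-\tau/2}(1+e^{\sqrt\tau/5})\le1/2.$$

Since $\Psi(iy)\ge-\sqrt\tau/10$ and $\tau_0$ is large, Eq. (19) follows.

For Eq. (20), note that $x/\ell(x)$ is increasing, so

$$\frac x{\ell(x)}\ge\frac{\tau\ell(\tau)}{\ell(\tau\ell(\tau))}\ge\frac{3\tau}4.$$

Taking $y=\ell(x)$ in Eq. (18) gives $|\kappa_\tau(x)|\le\exp\{-x\ell(x)/3+\sqrt x/10\}\le W(x)$.

**4) Positivity.** On the integers $\tau\ge\tau_0$, let $\pi_\tau$ be probabilities proportional to $\exp(-\tau\ell(\tau)^2/100)$. These weights sum to at most one for large $\tau_0$, so $\pi_\tau$ is at least the weight. Put

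$$\mu=\sum_\tau\pi_\tau\kappa_\tau,\qquad x_0=\tau_0\ell(\tau_0).$$

By Eqs. (19) and (20), every $\kappa_\tau$ with $\tau\ge\tau_0$ is positive on $[0,x_0]$ and is at least $-W$ on $[x_0,\infty)$. Their $L^1$ norms are therefore bounded, and the series converges in $L^1$. On $[0,x_0]$, the term $\tau=\tau_0$ gives $\mu\ge c_0$ for a constant $c_0>0$.

For $x\ge x_0$, take $\tau=\lceil10x/\ell(x)\rceil\ge\tau_0$. As $x\to\infty$ we have $\ell(\tau)/\ell(x)\to1$, so Eq. (19) applies and gives

$$\pi_\tau\kappa_\tau(x)\ge\exp\{-(\tfrac1{10}+\tfrac1{20}+o(1))\,x\ell(x)\}.$$

The $o(1)$ term does not depend on $\tau_0$. For large $\tau_0$ the right side is therefore at least $2W(x)$ for all $x\ge x_0$. Hence $\mu\ge W$ on $[x_0,\infty)$.

So $\mu$ is a probability density. Its variance is too large for our purpose, so we mix it with a narrow component. Let $\gamma_k$ be the $N(0,\sigma_k^2)$ density. Subtract from Eq. (18) its version with $\Psi=0$, and use

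$$|e^\psi-1|\le\min(2,|\psi|)\max(1,e^{\operatorname{Re}\psi}).$$

By Eqs. (16) and (17), for $x,y\ge0$,

$$|\kappa_{\sigma_k^2}(x)-\gamma_k(x)|\le\beta_k\,e^{-yx+2\Theta(y)},\qquad\beta_k=\int\min(2,C_2\eta_ke^{C_2|t|})\,e^{-\sigma_k^2t^2/2}dt.$$

Splitting the integral at $|t|=q^5/(2C_2)$ gives $\beta_k\le Cq^4e^{-q^2/C}=o(e^{-q})$.

Take $y=0$ for $x\le x_0$ and $y=\ell(x)$ for $x>x_0$. Our lower bounds on $\mu$ then give $|\kappa_{\sigma_k^2}-\gamma_k|\le C\beta_k\mu$ everywhere. Choose $k_0$ such that $C\beta_k\le e^{-q}$ for $k\ge k_0$. Set $\epsilon_k=e^{-q}$ for $k\ge k_0$, and $\epsilon_k=1$ for $k<k_0$.

Then $(1-\epsilon_k)\kappa_{\sigma_k^2}+\epsilon_k\mu\ge0$. Consequently, for every $k$ and every $c\in[-2,2]$,

$$\phi_{k,c}(t)=e^{\Psi_{k,c}(t)}\Big[(1-\epsilon_k)e^{-\sigma_k^2t^2/2}+\epsilon_k\sum_\tau\pi_\tau e^{-\tau t^2/2}\Big] \tag{21}$$

is the characteristic function of a symmetric law. The bracket does not depend on $c$, so

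$$\phi_{k,c}=\phi_{k,0}\,e^{cQ_k}. \tag{22}$$

Each $\phi_{k,c}$ is entire, so its law has all exponential moments. For large real $t$ we have $\log\phi_{k,c}(t)\le1-\eta_kG(t)/2$. By Eq. (14), the law is not Gaussian.

By Eqs. (16) and (21), its variance is at most $\sigma_k^2+C\epsilon_k+C\eta_k$. Moreover,

$$\sum_kd_k(\sigma_k^2+\epsilon_k+\eta_k)<\infty. \tag{23}$$

**5) The law and its representations.** Write $v(\theta)=(\cos\theta,\sin\theta)$. Let

$$\theta_{kj}=\theta_k+\pi j/d_k,\qquad v_{kj}=v(\theta_{kj}),\qquad 1\le j\le d_k.$$

Choose the offsets $\theta_k$ successively so that all the lines $[v_{kj}]$ are distinct and none is an axis. Define

$$V=\sum_{k,j}v_{kj}S_{kj},$$

where the $S_{kj}$ are independent with characteristic functions $\phi_{k,0}$. By Eq. (23), the series converges almost surely.

For fixed $x$, the map $\theta\mapsto Q_k(\langle v(\theta),x\rangle)$ is a trigonometric polynomial in $2\theta$ of degree at most $(d_k-1)/2$. Interpolation at the $d_k$ nodes gives

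$$Q_k(\langle v(\theta),x\rangle)=\sum_jc_{kj}(\theta)\,Q_k(\langle v_{kj},x\rangle), \tag{24}$$

where

$$c_{kj}(\theta)=\frac1{d_k}\sum_{|m|\le(d_k-1)/2}e^{2im(\theta-\theta_{kj})}\in[-1,1].$$

Now let $|ab|<1$. Choose $\theta,\theta'$ with $[v(\theta)]=[1:a]$ and $[v(\theta')]=[b:1]$. Take the following independent variables:

- $S$ and $S'$, with characteristic function $e^{\cos t-1}$, that of a difference of two independent Poisson$(1/2)$ variables;
- $L_{kj}$, with characteristic function $\phi_{k,c}$ for $c=-c_{kj}(\theta)-c_{kj}(\theta')$.

By Eq. (23), the series

$$V'=v(\theta)S+v(\theta')S'+\sum_{k,j}v_{kj}L_{kj}$$

converges almost surely. By Eqs. (22), (24) and (13), the characteristic function of the last sum is

$$\varphi_V(x)\exp\{-(\cos\langle v(\theta),x\rangle-1)-(\cos\langle v(\theta'),x\rangle-1)\}.$$

The first two terms of $V'$ cancel this extra factor. Hence $V'$ and $V$ have the same law.

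Let $B=\begin{pmatrix}0&b\\a&0\end{pmatrix}$. The matrix $\mathrm{Id}-B$ maps $(1,a)$ to $(1-ab,0)$ and $(b,1)$ to $(0,1-ab)$. So $V'$ satisfies Eq. (3), with noises proportional to $S$ and $S'$ and with loadings $(\mathrm{Id}-B)v_{kj}$. No $v_{kj}$ lies on an axis, so this is a two-variable model.

A loading has a zero entry only if $v_{kj}$ is parallel to $v(\theta)$ or $v(\theta')$. This happens for at most two confounders. We absorb these into the noises, which stay non-Gaussian by Cramér's theorem. This proves (iii).

**6) Tails and log-modulus.** For $y\ge0$, let $\Phi(y)=\sum_\tau\pi_\tau e^{\tau y^2/2}$. The terms with $\ell(\tau)\ge10(1+y)$ have a sum that is bounded in $y$. The others have $\tau\le\exp\exp(20K(1+y))$. Hence

$$\log\Phi(y)\le\exp\exp(C(1+y)).$$

By Fatou's lemma and Eqs. (16) and (21), each coordinate of $V$ satisfies

$$\log\mathbb Ee^{\pm yV_i}\le\sum_kd_k\Big[C_2\eta_ke^{C_2y}+\frac{\sigma_k^2y^2}2+\log(1+\epsilon_k\Phi(y))\Big].$$

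The first two terms are controlled by Eq. (23). In the third, the stages with $k<k_0$ or $q\le2\log\Phi(y)$ contribute at most $C(1+\log\Phi(y))^8$. The remaining stages contribute at most $\sum_kd_ke^{-q/2}<\infty$. Thus

$$\log\mathbb Ee^{\pm yV_i}\le\exp\exp(C_3(1+y)).$$

Chernoff's bound with $y=(\log\log x)/(2C_3)$ gives $P(\|V\|>x)\le\exp(-x\log\log x/C)$ for large $x$. Multiplying $V$ by a small positive constant gives (i), and does not affect (ii) or (iii).

For (ii), integrating Eq. (15) along the real axis gives $G(t)\le Ce^{C\omega(|t|)}$. The negative logarithm of the bracket in Eq. (21) is at most $\sigma_k^2t^2/2+2\epsilon_k$ for $k\ge k_0$, and at most $C(1+t^2)$ for $k<k_0$. By Eq. (23), $U(x)\le Ce^{C\omega(\|x\|)}$. All factors $\phi_{k,0}$ are positive on $\mathbb R$, so (ii) follows. ∎

### A.6 Proof of Theorem 5

If $\alpha>1$, both classes consist of regular laws. This follows from Theorem 3(i) for the first class and from Definition 1 for the second. Theorems 1 and 2(ii) then identify the structure.

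If $\alpha\le1$, both classes contain the models of Theorem 4. These have one law and all four structures. ∎

### A.7 Proof of Theorem 6

By the Cauchy–Schwarz inequality, $I$ grows polynomially. So the law is regular, its weight satisfies $\Omega(r)\le2\sqrt r+C$, and the fixed kernel satisfies Eq. (5) for this weight.

Take $v=(1,0)$. Let $T_n^*$ be the supremum defining $T_n$, with $U$ in place of $U_n$. We have $2\varepsilon/\rho\le2/m$. For large $n$, the separation assumption therefore makes Eq. (10) fail for every source off the line $[v]$. By Eq. (9), for all parameters in the supremum,

$$\int Uw_\varepsilon=\big(u_v*(\chi_R-\chi_\rho)\big)(s).$$

If $a\ne0$, then $u_v=0$, so $T_n^*=0$ for large $n$. If $a=0$, Theorem 1 and Eq. (11) give a fixed triple $(R,\rho,s)$ with a nonzero value. So $\liminf T_n^*>0$.

It remains to show that $|T_n-T_n^*|=o_P(1/m)$. Let $\bar U_n=\min(U,\frac14\log n)$. Since $\mathbb E|\varphi_n(x)-\varphi(x)|\le n^{-1/2}$,

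$$\mathbb E|U_n(x)-\bar U_n(x)|\le n^{-1/4},\qquad0\le U-\bar U_n\le\frac{4U^2}{\log n}.$$

For a sufficiently large fixed $N$, the growth assumption gives

$$\mathbb E\int|U_n-U|(1+\|x\|)^{-N}dx=O(1/\log n).$$

By Eq. (5), all the probes used satisfy $|w_\varepsilon(x)|\le Cm^C(1+\|x\|)^{-N}$, with $C$ depending only on $N$ and $\chi$. Hence $|T_n-T_n^*|=O_P(m^C/\log n)=o_P(1/m)$. The argument for $b$ is the same. ∎
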